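# Does Rank Loss Hurt Graph Prompts? Error-Free Prompting at Low Rank with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun and Cheng explain graph prompts by their ability to simulate data operations. In their theory, one prompt vector is error-free when the frozen GCN has full-rank weights, and the error grows as rank is lost. We show that, for Gaussian weights, the optimal error is not monotone in the rank. Our results are threefold. **First**, at every depth, one prompt vector simulates data operations exactly once the rank of the last layer is low enough, under mild conditions on the graph. It can even reproduce the embedding of every node. **Second**, for two layers of width $F$ and well-conditioned graphs with $N$ nodes in total, this holds up to rank $cF/N$, with one vector shared by the whole batch. The proof rests on an exact version of the Shapley–Folkman lemma. **Third**, the order $F/N$ cannot be improved: from rank $CF/N$ to rank $0.99F$, every prompt can have constant relative error, even on the pooled embedding. Hence, on one graph and one operation, the error is zero at low rank, large at intermediate rank, and zero again at full rank.

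## 1 Introduction

A graph prompt adapts a frozen graph neural network by changing its input. The simplest design, GPF (Fang et al., 2023), adds one learnable vector to every node feature. A common explanation of its success is that this vector can imitate data operations such as deleting nodes, editing edges or masking features.

Wang, Sun and Cheng (2025), abbreviated WSC below, developed this explanation for non-linear GCNs. Their account turns on the rank of the weights. Full rank gives zero error (their Theorem 3). Rank loss gives an error bound that they describe as growing with the loss (Theorem 5). Under a normality assumption, losing $r$ ranks in the last layer makes the error a scaled $\chi_r$ variable (Theorem 8). A single vector also meets an error floor on a batch of graphs (Theorem 6).

This paper asks how far the error-free guarantee extends beyond full rank. **First**, we find a second error-free regime at the opposite end of the rank scale, where the $\chi_r$ law predicts its largest errors. **Second**, we show that in this regime one vector controls a number of output degrees of freedom proportional to its own dimension. **Third**, we prove a lower bound that locates the end of the regime, for two layers, up to a constant factor.

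## 2 Background

**Graph Prompt.** A graph is a pair $G=(S,X)$. Here $S\in\mathbb R^{N\times N}$ is an entrywise nonnegative diffusion matrix and $X\in\mathbb R^{N\times F}$ holds the features. Let $\sigma$ be Leaky-ReLU with slope $\alpha\in(0,1)$. With a prompt $p\in\mathbb R^{1\times F}$, a GCN of depth $L\ge2$ computes

$$H_0(p)=X+\mathbf 1p,\qquad H_\ell(p)=\sigma(SH_{\ell-1}(p)W_\ell),\qquad f_G(p)=\tfrac1N\mathbf 1^\top H_L(p).$$

A data operation turns $G$ into a graph $G'=(S',X')$ with $N'$ nodes. As in the experiments of WSC, its error is

$$\epsilon=\inf_p\,|f_G(p)-f_{G'}(0)|.$$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms. An operation is *$\kappa$-bounded* if $N/\kappa\le N'\le N$, $\|S'\|\le\kappa$ and $\|X'\|_{\rm F}\le\kappa\sqrt{NF}$. It need not be small: it may replace all edges and all features.

**Rank-Deficient GCN.** Following Theorem 8 of WSC, we place the rank loss in the last layer. The matrices $W_1,\dots,W_{L-1}\in\mathbb R^{F\times F}$ have $\mathcal N(0,1/F)$ entries, which is He initialization up to scale. The last layer is

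$$W_L=BV,\qquad B\in\mathbb R^{F\times k},\quad V\in\mathbb R^{k\times F},$$

with $\mathcal N(0,1/F)$ entries in $B$ and $\mathcal N(0,1/k)$ entries in $V$. Its rank is $k\le F$, so its rank loss is $r=F-k$. All entries are independent, and the graphs are fixed before the weights are drawn.

**Earlier Work.** Fang et al. (2023) proved exact simulation of pooled embeddings for linear models, and WSC treated full-rank non-linear models. Outside graphs, Englert and Lazić (2022) showed that an additive vector can reprogram a random two-layer network to classify Bernoulli data. Williams et al. (2025) proved universal approximation by tuning only the biases of a sufficiently wide random network. To our knowledge, exact control by one additive prompt, with the optimal order of parameters, has not been shown before.

Theorem 1 below adapts the stable-Jacobian method of Du et al. (2019) and Bartlett et al. (2021). Theorem 2 combines the Shapley–Folkman lemma (Starr, 1969) with Brouwer's theorem and the empirical method of Bourgain et al. (1989). Banakh et al. (2019) earlier used topology to find interior points in sums of continua.

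**Motivations.** To derive the $\chi_r$ law, WSC reduce the hidden state to a rank-one matrix, so that the prompt moves all nodes in the same direction. In a non-linear model, different nodes respond to the same prompt differently. *How much can a prompt gain from these differences?*

## 3 Why Does Low Rank Help? A Node-Level Perspective

We ask for more than a matching pooled embedding.

**Definition 1 (Target and Realization).** An *$R$-bounded target* is a matrix $T\in\mathbb R^{N\times F}$ with $\|T\|_{\rm F}\le R\sqrt{NF}$. It may depend on $W_1,\dots,W_{L-1}$, but not on $B$ or $V$. A prompt $p$ *realizes* $T$ if $H_L(p)=\sigma(TW_L)$.

For a $\kappa$-bounded operation, let $H'_\ell$ be the unprompted states of $G'$. Let $T$ be $S'H'_{L-1}$, padded with zero rows for deleted nodes. Realizing $T$ reproduces every node embedding of $G'$, and realizing $(N/N')T$ gives $\epsilon=0$. Both targets are $\kappa^{L+2}3^{L-1}$-bounded when $\|W_\ell\|\le3$ for all $\ell<L$. That event fails with probability at most $Le^{-F/2}$, and we set $T=0$ when it does.

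If $S$ is invertible, then $p$ realizes $T$ as soon as

$$\big(H_{L-1}(p)-H_{L-1}(0)\big)B=MB,\qquad M=S^{-1}T-H_{L-1}(0).\tag{1}$$

This is a system of $Nk$ equations in $F$ unknowns, so lowering the rank removes equations. In a linear GCN this does not help, because the left side has rank at most one. *Does Leaky-ReLU make the system solvable?*

## 4 The Data Operation Error as a Function of Rank

### 4.1 Zero Error on a Single Graph

**Theorem 1.** *Fix $\alpha,L,N,\kappa,R$. There are $c,C>0$ with the following property. Suppose that $\|S\|,\|S^{-1}\|\le\kappa$. Suppose also that the rows of $SX$ have norms in $[\sqrt F/\kappa,\kappa\sqrt F]$ and pairwise cosines of absolute value at most $1-1/\kappa$. If $k\le cF$, then any given $R$-bounded target is realized by some prompt with probability at least $1-Ce^{-cF}$.*

The proof is in Appendix A.3.1. It obtains the prompt as the fixed point of a contraction. Only the column space of $B$ enters (1). Theorems 1 and 2 therefore also cover a Gaussian last layer truncated to its top $k$ singular values.

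The constant $c$ here depends on $N$. *How does the admissible rank scale with the size of the graph?*

### 4.2 Extending the Guarantee to Large Graphs and Batches

If $Nk>F$, the Lipschitz map $p\mapsto SH_{L-1}(p)B$ has an image of measure zero, so almost no target is realized. For two layers, this count is the only obstruction, up to a constant.

**Theorem 2.** *Let $L=2$ and fix $\alpha,\kappa,R$. There are $c,C>0$, independent of $N$, $F$ and $k$, with the following property. Suppose that all $N$ singular values of $S$ and of $X/\sqrt F$ lie in $[1/\kappa,\kappa]$. If*

$$k\le cF/N,$$

*then any given $R$-bounded target is realized by some prompt with probability at least $1-Ce^{-cF/N}$.*

The proof is in Appendix A.3.2. Standard Gaussian features, as in the synthetic data of WSC, meet the condition on $X$ with high probability when $N\le F/4$ and $\kappa\ge4$. A batch is a disjoint union of graphs, so stacking their targets gives the following.

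**Corollary 1 (No Error Floor on a Batch).** *Suppose that the disjoint union of a batch, with $N$ nodes in total, meets the conditions of Theorem 2. Give each graph its own $\kappa$-bounded operation. If $k\le cF/N$, then with probability at least $1-Ce^{-cF/N}$ one shared prompt vector has zero error on every graph.*

Thus the floor in Theorem 6 of WSC cannot be positive in general for rank-deficient models.

### 4.3 Lower Bound of the Error

The parameter count does not apply to $\epsilon$, because a pooled embedding has only $F$ coordinates. *Could pooled simulation stay exact above rank $F/N$?* In general it cannot, even approximately.

**Theorem 3.** *Fix $\alpha$, $L$ and $\eta\in(0,1)$. There are $d_0,c,C>0$ with the following property. Let $G$ be any $d$-regular graph with $d\ge d_0$ and $N\le F$ nodes. Use the standard normalization $S=(A+I)/(d+1)$, where $A$ is the adjacency matrix, and features with $XX^\top=FI$. Let the operation delete all edges, so that $G'=(I,X)$. Suppose that $k\le(1-\eta)F$ and that either*

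1. *$k\ge CF/d$, or*
2. *$L=2$ and $k\ge CF/N$.*

*Then, with probability at least $0.9$, we have $\epsilon\ge c\sqrt F$ and $|f_{G'}(0)|\le10\sqrt F$.*

The proof is in Appendix A.3.3. The bound covers prompts of every norm. Scaled one-hot node identifiers are an example of such features.

### 4.4 Value Distribution of the Error

The complete bipartite graph $K_{d,d}$ with $d\ge2$ has diffusion eigenvalues $1$, $1/(d+1)$ and $(1-d)/(d+1)$. With the features above, disjoint copies of it meet the conditions of Theorems 1 and 2 for $\kappa=d+1$.

**Corollary 2 (Three Regimes).** *Let $L=2$, and fix $\alpha$, $\eta$ and a sufficiently large $d$. Let $G$ consist of disjoint copies of $K_{d,d}$, with the features and operation of Theorem 3. For constants independent of $N,F,k$, each row below holds with probability at least $0.9$.*

| Rank of the last layer | Optimal error |
|---|---|
| $k\le cF/N$ | $\epsilon=0$ |
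| $CF/N\le k\le(1-\eta)F$ | $\epsilon\ge c\,\lvert f_{G'}(0)\rvert$ |
| $k=F$ | $\epsilon=0$ |

The last row is Theorem 3 of WSC; Remark 1 verifies it directly. By Theorems 1 and 3, the same pattern of zero, large and zero error occurs at every depth on one fixed $K_{d,d}$.

A $\chi_r$ variable with positive scale is almost surely nonzero. Theorem 1 instead gives $\Pr(\epsilon=0)\ge1-Ce^{-cF}$ for $r\ge(1-c)F$. So the conclusion of Theorem 8 of WSC fails for Gaussian weights in this range. Their experiments use width 25 and a default rank loss of 5, which lies outside it.

## 5 Conclusion

Full rank is one of two regimes in which a single graph prompt is error-free. In the low-rank regime, it also controls individual nodes and whole batches. For two layers, this guarantee extends to rank $\Theta(F/N)$ and in general no further.

Our results concern random weights, and we make no claim about pre-trained ones. Two questions remain open: the optimal dependence on $N$ for $L\ge3$, and the law of $\epsilon$ when $0<r=o(F)$.

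# Appendix

## A Theoretical Analysis and Proofs

**Reading Guideline.** A.1 lists standard tools and A.2 proves two lemmas. The three proofs in A.3 can be read independently. Constants $c,C>0$ may change from line to line, and depend only on the parameters fixed in the theorem being proved.

### A.1 Preliminaries

These facts can be found in Vershynin (2018) and Boucheron et al. (2013). We write $\|\cdot\|_j$ for the $L^j$ norm of a random variable.

**Preliminary 1 (Gaussian Concentration).** If $h$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr(h-\mathbb Eh>t)\le e^{-t^2/2\lambda^2}$ and $\|h-\mathbb Eh\|_j\le C\lambda\sqrt j$. If $h$ is a seminorm, then $\|h\|_j\le C\sqrt j\,\mathbb Eh$.

**Preliminary 2 (Operator Norms).** Each of the bounds $\|W_\ell\|\le3$ for $\ell<L$, $\|B\|\le3$ and $\|V\|\le3\sqrt{F/k}$ fails with probability at most $e^{-F/2}$. We use these bounds freely and include their failure in the stated probabilities.

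**Preliminary 3 (Nets).** The unit sphere of an $n$-dimensional normed space has a $\delta$-net of size at most $(1+2/\delta)^n$. A seminorm bounded by $a$ on the net is bounded by $a/(1-\delta)$ on the sphere.

**Preliminary 4 (Bernstein).** If $\|\xi\|_j\le Cj$ for all $j\geq1$, then $\mathbb Ee^{c|\xi|}\le2$. The average of $F$ independent copies deviates from $\mathbb E\xi$ by a given constant with probability at most $2e^{-cF}$.

**Preliminary 5 (Convex Poincaré).** A convex $\lambda$-Lipschitz function of independent signs has variance at most $4\lambda^2$.

Put $s=S\mathbf 1$. If $S\ge0$ and $\|S^{-1}\|\le\kappa$, then $s_i\ge1/\kappa$, because $s_i$ is at least the Euclidean norm of row $i$.

### A.2 Fundamental Lemmas

**Lemma 1 (Size of the Right-Hand Side).** *In Theorems 1 and 2, condition on $W_1,\dots,W_{L-1}$ of norm at most 3. Then*

$$\Pr\big(\|MB\|_{\rm F}>C\sqrt{Nk}+t\big)\le e^{-ct^2/N}.$$

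*Proof.* The matrix $M$ is fixed under the conditioning, and $\|M\|_{\rm F}\le C\sqrt{NF}$. Hence $\mathbb E\|MB\|_{\rm F}^2=\|M\|_{\rm F}^2k/F\le CNk$. Also, $\|MB\|_{\rm F}$ is $C\sqrt N$-Lipschitz in the standard Gaussian matrix $\sqrt FB$. Apply Preliminary 1. ∎

The Shapley–Folkman lemma says that a sum of many sets is close to its convex hull. For curves, points deep in the hull are attained exactly.

**Lemma 2 (Exact Shapley–Folkman Lemma).** *Let $\gamma_1,\dots,\gamma_F:[0,1]\to\mathbb R^n$ be continuous and piecewise linear. Put*

$$m_b(Y)=\max_t\langle Y,\gamma_b(t)\rangle,\qquad o_b(Y)=m_b(Y)+m_b(-Y).$$

*Suppose that $z\in\mathbb R^n$ satisfies, for all $Y\in\mathbb R^n$,*

$$\langle Y,z\rangle\le\sum_bm_b(Y)-\max_{|I|\le n}\sum_{b\in I}o_b(Y).\tag2$$

*Then $z=\sum_b\gamma_b(t_b)$ for some $t_1,\dots,t_F\in[0,1]$.*

*Proof.* Let $t_{bj}$ be the breakpoints of $\gamma_b$, including 0 and 1. Define

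$$Q=\Big\{\lambda\ge0:\sum_j\lambda_{bj}=1\text{ for all }b\Big\},\qquad \pi(\lambda)=\sum_{b,j}\lambda_{bj}\gamma_b(t_{bj}).$$

The polytope $P=\pi(Q)$ has support function $\sum_bm_b$.

We first choose a vertex of each fiber $Q\cap\pi^{-1}(x)$, continuously in $x\in P$. Every fiber is defined by $\lambda\ge0$ and $F+n$ equations with the same coefficient matrix. Its edges are parallel to kernel vectors of minimal support, which have finitely many directions. Choose a linear functional $w$ that vanishes on none of these directions. Then $w$ has a unique minimizer $\lambda(x)$ on each fiber, and it is a vertex.

The minimum value is the lower envelope of the polytope $(\pi,w)(Q)$, so it is continuous on $P$. If $x_i\to x$, every limit point of $\lambda(x_i)$ is therefore a minimizer over $x$. By uniqueness and compactness, $\lambda(\cdot)$ is continuous.

A vertex has at most $F+n$ nonzero entries, and each of the $F$ blocks has at least one. So the set $I(x)$ of blocks with several nonzero entries has size at most $n$. Define the continuous maps

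$$t_b(x)=\sum_j\lambda_{bj}(x)t_{bj},\qquad g(x)=\sum_b\gamma_b(t_b(x)).$$

Blocks outside $I(x)$ contribute equally to $x$ and $g(x)$. Hence

$$\langle Y,x-g(x)\rangle\le\sum_{b\in I(x)}o_b(Y).$$

By (2), the map $x\mapsto z+x-g(x)$ sends $P$ into $P$. Brouwer's theorem gives a fixed point, at which $g(x)=z$. ∎

### A.3 Proofs of the Theorems

#### A.3.1 Proof of Theorem 1

Constants may depend on $N$. By enlarging $C$, we may assume that $F$ is large.

A *pattern* $D$ assigns a slope $D^\ell_{ib}\in\{\alpha,1\}$ to each layer $\ell<L$, node $i$ and channel $b$. It defines $F\times F$ matrices

$$J^0_i=I,\qquad J_i^\ell=\Big(\sum_jS_{ij}J_j^{\ell-1}\Big)W_\ell\operatorname{diag}(D^\ell_{i\cdot}).$$

They satisfy $\|J_i^\ell\|\le C$ for every pattern. On a linear region with pattern $D$, moving the prompt by $v$ moves row $i$ of $H_\ell$ by $vJ^\ell_i$. Let $D_0$ be the pattern at $p=0$. Each of Steps 1–3 holds with probability at least $1-Ce^{-cF}$.

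**Step 1: The nodes respond independently.** We claim that, for the pattern $D_0$ and $1\le\ell<L$,

$$\Big\|\sum_iy_iJ_i^\ell\Big\|_{\rm F}\ge c\sqrt F\,|y|\qquad\text{for all }y\in\mathbb R^N.\tag3$$

Let $w_b$ be column $b$ of $W_1$, and let $u_b=SXw_b$. For $\ell=1$, column $b$ of the matrix in (3) is

$$w_b\sum_iy_is_i\sigma'(u_{ib}).$$

The rows of $SX$ define distinct hyperplanes. As a function of $w_b$, the sum $\sum_iy_i\sigma'(u_{ib})$ jumps by $(1-\alpha)y_i$ across the $i$-th hyperplane. So $\mathbb E[\sigma'(u_b)\sigma'(u_b)^\top]$ is positive definite.

This matrix depends continuously on the cosines between the rows, which range over a compact set. Its least eigenvalue is therefore at least $c$. Hoeffding's inequality transfers the bound to the average over $b$. Since also $\min_b|w_b|\ge1/2$ with the required probability, (3) holds for $\ell=1$.

For $\ell>1$, condition on the earlier layers and put $K_i=\sum_jS_{ij}J_j^{\ell-1}$. The $K_i$ satisfy (3) because $\|S^{-1}\|\le\kappa$. Let $\Pi$ project onto the row space of $SH_{\ell-1}(0)$. The slopes in layer $\ell$ depend only on $\Pi W_\ell$. With an independent copy $W'$ of $W_\ell$, put

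$$\widetilde W=(I-\Pi)W_\ell+\Pi W'.$$

This matrix has the law of $W_\ell$ and is independent of those slopes. Moreover, $\|W_\ell-\widetilde W\|_{\rm F}\le6\sqrt N$ with the required probability.

For a unit vector $y$, the function

$$h(W)=\Big\|\sum_iy_iK_iW\operatorname{diag}(D^\ell_{i\cdot})\Big\|_{\rm F}$$

is $C$-Lipschitz in Frobenius norm. Given the slopes,

$$\mathbb Eh(\widetilde W)^2=\frac1F\sum_b\Big\|\sum_iy_iD^\ell_{ib}K_i\Big\|_{\rm F}^2\ge cF.$$

Preliminary 1 gives $h(\widetilde W)\ge c\sqrt F$, and hence $h(W_\ell)\ge c\sqrt F$. The left side of (3) is at most $C\sqrt F|y|$, so a net of constant size extends the bound to all $y$.

**Step 2: Few slopes change.** We claim that for each $\theta>0$ there is $\delta>0$ such that all prompts with $|p|\le\delta\sqrt F$ have patterns within Hamming distance $\theta F$ of $D_0$. The constants in the probability bound may depend on $\theta$.

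The rows of $SH_{\ell-1}(0)$ have norm at least $c\sqrt F$. For $\ell=1$ this is assumed. Suppose it holds for $\ell$. Since $\mathbb E\sigma(g)>0$ for a standard Gaussian $g$, each row of $H_\ell(0)$ has coordinate sum at least $cF$. The same is true of $SH_\ell(0)$, because $S\ge0$ and $s_i\ge1/\kappa$. This gives the bound for $\ell+1$.

Thus each pre-activation at $p=0$ lies in $[-\tau,\tau]$ with conditional probability at most $C\tau$. The channels of a layer are conditionally independent, so at most $C\tau F$ pre-activations lie there, by a Chernoff bound.

A prompt moves the vector of all pre-activations by at most $C|p|$. Hence at most $C\delta^2F/\tau^2$ of them move by more than $\tau$. Choose $\tau$ and then $\delta$ small.

**Step 3: The Jacobian is stable and onto.** Condition on the first $L-1$ layers. Define the linear map

$$\Lambda_D(v)=\big(vJ_i^{L-1}(D)B\big)_{i\le N}\in\mathbb R^{N\times k},$$

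and write $\Lambda=\Lambda_{D_0}$. With $B_a$ denoting column $a$ of $B$, the adjoint is

$$\Lambda_D^*Y=\sum_{a=1}^k\Big(\sum_iY_{ia}J_i^{L-1}(D)\Big)B_a.$$

Fix $Y$ with $\|Y\|_{\rm F}=1$. By (3), $\mathbb E|\Lambda^*Y|^2\ge c$. The function $|\Lambda^*Y|$ is $C/\sqrt F$-Lipschitz in $\sqrt FB$. So it exceeds a constant $2c_0$ with probability at least $1-e^{-cF}$. Since $\|\Lambda\|\le C$, a net of size $C^{Nk}$ shows, for $k\le cF$, that

$$|\Lambda^*Y|\ge c_0\|Y\|_{\rm F}\qquad\text{for all }Y.\tag4$$

Changing one slope changes each $J_i^{L-1}$ by a matrix of rank at most one. If $D$ is within distance $\theta F$ of $D_0$, then $J_i^{L-1}(D)-J_i^{L-1}(D_0)$ has rank at most $\theta F$ and norm at most $C$. Its Frobenius norm is therefore at most $C\sqrt{\theta F}$. For a fixed unit $Y$, Preliminary 1 gives

$$\Pr\big(|(\Lambda_D-\Lambda)^*Y|>C\sqrt\theta+c_0/8\big)\le e^{-c_1F},$$

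where $c_1$ does not depend on $\theta$.

There are at most $(eNL/\theta)^{\theta F}$ such patterns, and a $1/2$-net of unit matrices $Y$ has at most $5^{Nk}$ points. For small $\theta$ and small $k/F$, a union bound gives

$$\|\Lambda_D-\Lambda\|\le c_0/2\qquad\text{for all these patterns}.\tag5$$

**Step 4: Solving the system.** By Step 2 and (5), on the ball $|p|\le\delta\sqrt F$ the left side of (1) equals $\Lambda(p)+E(p)$, where $E(0)=0$ and $E$ is $c_0/2$-Lipschitz. By (4), $\Lambda$ has a right inverse $\Lambda^+$ of norm at most $1/c_0$.

For small $k/F$, Lemma 1 gives $\|MB\|_{\rm F}\le c_0\delta\sqrt F/2$ with probability at least $1-e^{-cF}$. Then

$$p\mapsto\Lambda^+\big(MB-E(p)\big)$$

is a contraction of the ball into itself. Its fixed point solves (1). ∎

#### A.3.2 Proof of Theorem 2

The matrix $W_1$ is almost surely invertible, so we may choose $q=pW_1$ freely. The columns $u_b$ of $SXW_1$ are independent $\mathcal N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[\kappa^{-4},\kappa^4]$. Let $\beta_b^\top$ be row $b$ of $\sqrt FB$. For $t\in[0,1]$, define

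$$\phi(u,t)=\sigma(u+ts)-\sigma(u),\qquad\gamma_b(t)=\phi(u_b,t)\beta_b^\top\in\mathbb R^{N\times k}.$$

Equation (1) becomes $\sum_b\gamma_b(q_b)=\sqrt F\,MB$. We apply Lemma 2 with $n=Nk$. Put $\|Y\|_*=\mathbb Eo_b(Y)$. By the symmetry of $\beta_b$, we have $\mathbb Em_b(Y)=\|Y\|_*/2$. Since $\gamma_b(0)=0$, we also have $0\le m_b\le o_b$.

**Step 1: Each curve moves in every direction.** For $y\in\mathbb R^N$, let

$$\omega(y,u)=\max_t\langle y,\phi(u,t)\rangle-\min_t\langle y,\phi(u,t)\rangle,\qquad\nu(y)=\mathbb E_u\,\omega(y,u).$$

Then $\nu$ is a seminorm and $o_b(Y)=\omega(Y\beta_b,u_b)$.

Put $g=\langle y,\phi(u,1)\rangle$, so that $|g|\le\omega(y,u)$. Gaussian integration by parts gives

$$\mathbb E\big[g\,\langle\Sigma^{-1}y,u\rangle\big]=(1-\alpha)\sum_iy_i^2\Pr(-s_i<u_i<0)\ge c|y|^2.$$

The factor $\langle\Sigma^{-1}y,u\rangle$ is centered, with variance at most $C|y|^2$. Hence $\|g-\mathbb Eg\|_2\ge c|y|$.

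Also, $g$ is $|y|$-Lipschitz in $u$, so $\|g-\mathbb Eg\|_4\le C|y|$. Hölder's inequality then gives $\|g-\mathbb Eg\|_1\ge c|y|$, and thus $\mathbb E|g|\ge c|y|$. Consequently,

$$\nu(y)\ge c|y|,\qquad\|Y\|_*=\mathbb E\nu(Y\beta_b)\ge c\|Y\|_{\rm F}.\tag6$$

In particular, $\|\cdot\|_*$ is a norm.

**Step 2: Tails.** The function $\omega(y,\cdot)$ is $2|y|$-Lipschitz. By Preliminary 1 and (6),

$$\|\omega(y,u)\|_j\le\nu(y)+C\sqrt j\,|y|\le C\sqrt j\,\nu(y).$$

The map $\beta\mapsto\nu(Y\beta)$ is a seminorm, so a second use of Preliminary 1 gives

$$\|o_b(Y)\|_j\le Cj\,\|Y\|_*.\tag7$$

**Step 3: Uniform bounds.** Fix $Y$ with $\|Y\|_*=1$. By (7) and Preliminary 4, with probability at least $1-Ce^{-cF}$,

$$\sum_bm_b(Y)\ge0.4F,\qquad\sum_bo_b(Y)\le2F,\qquad\max_{|I|\le n}\sum_{b\in I}o_b(Y)\le0.1F.\tag8$$

For the last bound, each of the at most $(eF/n)^n$ sets of size $n$ fails with probability at most $2^ne^{-cF}$. This suffices when $n/F$ is small.

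For small $n/F$, a union bound makes (8) hold on a $0.02$-net of the unit sphere of $\|\cdot\|_*$, which has at most $101^n$ points. Preliminary 3 then gives $\sum_bo_b(Y)\le3F\|Y\|_*$ for all $Y$.

Both $|m_b(Y)-m_b(Y')|$ and $|o_b(Y)-o_b(Y')|$ are at most $o_b(Y-Y')$. Passing from a net point to a nearby unit $Y$ therefore changes the first and third quantities in (8) by at most $0.06F$ each. For all $Y$, we obtain

$$\sum_bm_b(Y)-\max_{|I|\le n}\sum_{b\in I}o_b(Y)\ge0.18F\|Y\|_*\ge c_0F\|Y\|_{\rm F}.$$

By Lemma 2, every matrix of Frobenius norm at most $c_0F$ has the form $\sum_b\gamma_b(q_b)$. For $Nk\le cF$, Lemma 1 gives $\|\sqrt FMB\|_{\rm F}\le c_0F$ with probability at least $1-e^{-cF/N}$. So (1) has a solution. ∎

#### A.3.3 Proof of Theorem 3

Let $\mathcal C=\{\sigma(zV):z\in\mathbb R^{1\times k}\}$. We show that the target $f'=f_{G'}(0)$ is far from this cone, while every prompted embedding is close to it. Since $F\ge N>d_0$, both $F$ and $N$ may be assumed large.

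**Step 1: Pooling leaves a Jensen gap.** Let $z_1,\dots,z_N$ be the rows of $H'_{L-1}B$, with mean $\bar z$. Let $v_a$ be column $a$ of $V$. Define

$$\psi(v)=\sigma^{-1}\Big(\frac1N\sum_i\sigma(z_iv)\Big),\qquad\Delta(v)=\frac{1-\alpha}2\Big(\frac1N\sum_i|z_iv|-|\bar zv|\Big).$$

Then $f'_a=\sigma(\psi(v_a))$ and $\sigma(\psi(v))=\sigma(\bar zv)+\Delta(v)$. The function $\Delta$ is even and nonnegative, and the slopes of $\sigma^{-1}$ lie in $[1,1/\alpha]$. Hence the even part $e(v)=(\psi(v)+\psi(-v))/2$ satisfies

$$\Delta(v)\le e(v)\le\Delta(v)/\alpha.\tag9$$

Fix $a$ and put $\zeta_i=z_iv_a/|v_a|$. The vector $Bv_a/|v_a|$ is $\mathcal N(0,I/F)$ for every $k$, and $XW_1$ has independent standard Gaussian entries. So the $\zeta_i$ are conditionally i.i.d. given the weights after the first layer. They also satisfy $\mathbb E\zeta_i^2\le1$.

For fixed $m$, apply the law of large numbers, layer by layer, to the Gram matrix of the first $m$ nodes. As $F\to\infty$,

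$$(\zeta_i)_{i\le m}\Rightarrow(\mu g_0+\tau g_i)_{i\le m},$$

where the $g_i$ are independent standard Gaussians and $\mu,\tau$ depend only on $\alpha,L$. We have $\tau>0$ because $|\sigma(x)-\sigma(x')|\ge\alpha|x-x'|$.

By conditional independence, the averages of $\zeta_i$ over $N$ nodes and over $m\le N$ nodes differ by at most $2/\sqrt m$ in $L^2$. The same holds for $|\zeta_i|$. Letting $N\to\infty$ with $F\ge N$, and then $m\to\infty$, gives

$$\frac{\Delta(v_a)}{|v_a|}\Rightarrow\frac{1-\alpha}2\Big(\mathbb E_{g_1}|\mu g_0+\tau g_1|-|\mu g_0|\Big).$$

The limit is almost surely positive. The laws of $|v_a|^2\sim\chi_k^2/k$ are tight in $(0,\infty)$, uniformly in $k$. By (9), there are $c_1,C_1>0$ such that, for all large $N$,

$$\Pr\big(e(v_a)\notin[c_1,C_1]\big)\le\eta/200.$$

Call $a$ *good* if $e(v_a)\in[c_1,C_1]$. By Markov's inequality, at most $\eta F/2$ indices are not good, with probability at least $0.99$. Likewise, $\mathbb E|f'|^2\le F$ gives $|f'|\le10\sqrt F$ with probability at least $0.99$.

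**Step 2: The target is far from the cone.** Replace each $v_a$ by $\varepsilon_av_a$, with independent random signs. This preserves the law of $V$ and the set of good indices. Let $\Pi$ project onto the orthogonal complement of the row space of the original $V$. Since $|\sigma(x)-\sigma(x')|\ge\alpha|x-x'|$, the resulting target and cone satisfy

$$\operatorname{dist}(f',\mathcal C)\ge\alpha\,\Big|\Pi\big(\varepsilon_a\psi(\varepsilon_av_a)\big)_{a\le F}\Big|.$$

Moreover,

$$\varepsilon_a\psi(\varepsilon_av_a)=\tfrac12\big(\psi(v_a)-\psi(-v_a)\big)+\varepsilon_ae(v_a).$$

Condition on everything except the signs at good indices. The norm above is a convex $C_1$-Lipschitz function of these signs. Its second moment is at least

$$c_1^2\sum_{a\text{ good}}\Pi_{aa}\ge c_1^2\,(F-k-\eta F/2)\ge c_1^2\eta F/2.$$

Its variance is at most $4C_1^2$ by Preliminary 5. Chebyshev's inequality gives, with overall probability at least $0.95$,

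$$\operatorname{dist}(f',\mathcal C)\ge c_0\sqrt F,\tag{10}$$

where $c_0$ depends only on $\alpha,L,\eta$.

**Step 3: Prompts stay near the cone, at any depth.** Let $\Psi(p)\in\mathcal C$ be the output of the network on one isolated node with feature $p$. We have $S\mathbf 1=\mathbf 1$, $\|S\|=1$ and $\|SX\|_{\rm F}^2=NF/(d+1)$. Comparing the two forward passes gives

$$|f_G(p)-\Psi(p)|\le\frac{\|SX\|_{\rm F}}{\sqrt N}\prod_{\ell=1}^L\|W_\ell\|\le C\sqrt F\sqrt{\frac F{kd}}.\tag{11}$$

In case 1, a large enough constant in the hypothesis makes this at most $c_0\sqrt F/2$. Together with (10), this proves that case.

**Step 4: A sharper bound for two layers.** Now $u_b=Sg_b$, with independent standard Gaussian vectors $g_b$. Every coordinate of $u_b$ has variance $1/(d+1)$. Define

$$\xi_b(t)=\sigma(u_b+t\mathbf 1)-\mathbb E\sigma(u_b+t\mathbf 1),$$

and let $\Xi(q)$ have columns $\xi_b(q_b)$. The subtracted mean is a multiple of $\mathbf 1$. So, for $q=pW_1$, we have $SH_1(p)B=\mathbf 1z+S\Xi(q)B$ for some row vector $z$. It follows that

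$$\operatorname{dist}(f_G(p),\mathcal C)\le\frac{\|V\|}{\sqrt N}\,\|S\Xi(q)B\|_{\rm F}.\tag{12}$$

We first bound one channel. The correlation matrix of $u_b$ is $\varrho=(d+1)S^2$, of norm $d+1$. By Schur's inequality, its entrywise positive integer powers also have norm at most $d+1$. Expanding a square-integrable function $h$ in Hermite polynomials therefore gives

$$\operatorname{Var}\sum_iy_ih(u_{ib})\le(d+1)\operatorname{Var}(h(u_{1b}))\,|y|^2.$$

We apply this to indicator functions in the coordinatewise identity

$$\xi_b(t)=\alpha u_b+(1-\alpha)\int_{-\infty}^t\big(\mathbb 1\{u_b>-x\}-\Pr(u_b>-x)\big)\,dx.$$

With $\Phi$ the standard normal distribution function, a change of variables gives

$$\mathbb E\sup_{t\in\mathbb R}|\langle y,\xi_b(t)\rangle|\le|y|\Big(1+\int_{\mathbb R}\sqrt{\Phi(x)\Phi(-x)}\,dx\Big)\le C|y|.\tag{13}$$

Condition on $B$ with $\|B\|\le3$. Let $E\subseteq\mathbb R^N$ be a fixed subspace of dimension $m$, with projector $P_E$. Fix $Y\in\mathbb R^{N\times k}$ with columns in $E$ and $\|Y\|_{\rm F}=1$. The columns $y_b$ of $YB^\top$ satisfy $\sum_b|y_b|^2\le9$, and

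$$\sup_q\langle Y,\Xi(q)B\rangle=\sum_b\sup_t\langle y_b,\xi_b(t)\rangle.$$

By (13) and Cauchy–Schwarz, this quantity has mean at most $C\sqrt F$. It is 3-Lipschitz in $(g_b)_b$. Preliminary 1 and a $1/2$-net of size $5^{mk}$ give, with probability at least $1-e^{-F}$,

$$\sup_q\|P_E\Xi(q)B\|_{\rm F}\le C(\sqrt F+\sqrt{mk}).\tag{14}$$

Let $E$ be spanned by the eigenvectors of $S$ whose eigenvalues exceed $d^{-1/4}$ in absolute value. Since $\|S\|_{\rm F}^2=N/(d+1)$, its dimension is at most $N/\sqrt d$. Applying (14) to $E$ and to $\mathbb R^N$ gives, for all $q$,

$$\|S\Xi(q)B\|_{\rm F}\le\|P_E\Xi(q)B\|_{\rm F}+d^{-1/4}\|\Xi(q)B\|_{\rm F}\le C\big(\sqrt F+d^{-1/4}\sqrt{Nk}\big).$$

By (12), every prompt satisfies

$$\operatorname{dist}(f_G(p),\mathcal C)\le C\sqrt F\Big(\sqrt{\frac F{Nk}}+d^{-1/4}\Big).$$

In case 2, this is at most $c_0\sqrt F/2$ once $d_0$ and the constant in the hypothesis are large. With (10), we obtain $\epsilon\ge c_0\sqrt F/2$. In both cases, the failure probabilities sum to less than $0.1$. ∎

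**Remark 1 (Full Rank).** If $k=F$, then $\Psi$ is almost surely a homeomorphism of $\mathbb R^F$. The first inequality of (11) shows that $f_G-\Psi$ is bounded. The continuous map $x\mapsto f'-(f_G-\Psi)(\Psi^{-1}(x))$ therefore has a fixed point $x$, by Brouwer's theorem. The prompt $p=\Psi^{-1}(x)$ satisfies $f_G(p)=f'$, which is the last row of Corollary 2.
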